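# The maximal prevalence of cycles in persistence measures, with applications to Hamming geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(n,k)$-persistence measure of a metric measure space is the law of the degree-$k$ Vietoris–Rips diagram of $n$ random points. We ask how many points this diagram can have on average. Our main result is the exact answer in degree one, for every $n$. In particular, four independent points carry a persistent cycle with probability less than $3/7$, and this constant is optimal. The proof is a symmetrization of entire filtrations. It reduces the problem in every degree to trees whose distances are ordered backwards, and determines the answer up to an error exponentially small in $n$. We also prove that a nearly extremal space in degree one is a mixture of two populations, each closer to the other than to itself. As an application, the largest fraction of cyclic quadruples among sequences of length $L$ is $3/7-\Theta(1/L)$, whereas for models with many independent variable sites the sharp asymptotic bound is $1/5$.

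## 1 Introduction

Let $(X,d_X,\mu_X)$ be a metric measure space (mm-space), that is, a complete separable metric space with a Borel probability measure. The degree-$k$ Vietoris–Rips diagram of $n$ independent points of $X$ is a random diagram, whose law $\mathbf U^{\mathrm{VR}}_{n,k}(X)$ is the *$(n,k)$-persistence measure* [BGMP14, GM24].

Bleher, Gómez, Mémoli, Neumann and Ott [BGM+26] use the case $(n,k)=(4,1)$ to quantify reticulate structure in genome data. The degree-one diagram of a quadruple has one point if two disjoint pairs are both strictly farther apart than the other four pairs, and is empty otherwise. In the first case we call the quadruple *cyclic*. They find that between 68 and 310 quadruples per million are cyclic in SARS-CoV-2 data. On the circle, the fraction is $1/9$ [GM24].

How large can this fraction be? The quadruples of a space overlap and constrain each other, so the answer cannot be read off from a single configuration. More generally, writing $|D|$ for the number of points of a diagram, counted with multiplicity, we study

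$$
m_{n,k}(X):=\int |D|\;d\mathbf U^{\mathrm{VR}}_{n,k}(X)(D),\qquad m^*_{n,k}:=\sup_X m_{n,k}(X).
$$

Thus $m_{4,1}(X)$ is the fraction of cyclic quadruples.

**Sharp bounds for persistence measures.** Our main result determines the supremum in degree one.

**Theorem 1.** *For every $n\ge4$,*

$$
m^*_{n,1}=\frac{n(n-1)}{4-2^{3-n}}-(n-1),
$$

*and no mm-space attains this value.*

The first values are $3/7$, $4/3$ and $85/31$.

**Corollary 2.** *For every mm-space, $\mathbf U^{\mathrm{VR}}_{4,1}(X)$ gives mass greater than $4/7$ to the empty diagram. The constant $4/7$ cannot be increased.*

The supremum is approached by *inverted trees* (Definition 4.1). These are metrics on the leaves of a binary dendrogram in which two leaves are farther apart the later they separate. They are extremal in every degree.

**Theorem 3.** *Let $k\ge1$. For every $n$, $m^*_{n,k}$ is the supremum of $m_{n,k}$ over inverted trees with the uniform measure. Moreover, there is $c=c(k)>0$ such that, as $n\to\infty$,*

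$$
m^*_{n,k}=\sum_{j=0}^{k+1}(-1)^{k+1-j}\binom{k+1}{j}\frac{n(n-1)\cdots(n-j+1)}{(k+1)^j}+O(e^{-cn}).
$$

These results are proved in Section 5, except for non-attainment, which follows from the next theorem.

**Nearly extremal spaces.** A space close to the bound must reproduce the first split of an inverted tree, with an error linear in its deficit.

**Theorem 4.** *For $n\ge4$ there is a constant $C_n$ with the following property. Let $X$ be an mm-space and $\delta:=m^*_{n,1}-m_{n,1}(X)$. Then $\mu_X=p\alpha+(1-p)\beta$ for probability measures $\alpha,\beta$ and some $p\in[\frac13,\frac23]$ with $|p-\frac12|\le C_n\sqrt\delta$, such that independent points $x,x'\sim\alpha$ and $y,y'\sim\beta$ satisfy*

$$
\min\{d_X(x,x'),d_X(y,y')\}>\max\{d_X(x,y),d_X(x,y'),d_X(x',y),d_X(x',y')\}\tag{1}
$$

*with probability at least $1-C_n\delta$.*

This is proved in Section 6.

**Application to sequence data.** A *population* is a probability measure $\mu$ on a Hamming cube $\Sigma^L$, where $\Sigma$ is a finite alphabet with at least two letters. Let $\bar d$ be the mean of its mismatch distribution, that is, the expected Hamming distance between two independent sequences.

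**Theorem 5.** *For $n\ge4$ there are constants $c_n,C_n>0$ such that:*

1. *every population satisfies $m_{n,1}\le m^*_{n,1}-c_n/(1+\bar d)$;*
2. *for every $L\ge1$, some population on $\{0,1\}^L$ satisfies $m_{n,1}\ge m^*_{n,1}-C_n/L$.*

*Hence the supremum of $m_{n,1}$ over populations on $\Sigma^L$ is $m^*_{n,1}-\Theta(1/L)$. The same holds for probability measures on Euclidean space $\mathbb R^L$.*

The reference models in [BGM+26], namely the uniform measure and the Jukes–Cantor and Halpern–Bruno models, have independent sites. Such models stay uniformly away from the bound. For a probability measure $\rho$ on $\Sigma$, write $c_j(\rho):=\sum_a\rho(a)^j$.

**Theorem 6.** *There are absolute constants $c,C>0$ such that every product population $\mu=\bigotimes_{i=1}^L\rho_i$ satisfies*

$$
m_{4,1}\le\min\Bigl\{\frac37-c,\ \frac15+\frac{C}{\sqrt\sigma}\Bigr\},\qquad
\sigma:=\sum_{i=1}^L\bigl(c_2(\rho_i)-2c_3(\rho_i)+c_2(\rho_i)^2\bigr).
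$$

*For the uniform measure over a fixed alphabet, $m_{4,1}\to1/5$ as $L\to\infty$.*

**Organization.** Section 2 discusses earlier work and Section 3 collects preliminaries. Section 4 develops the symmetrization, which Sections 5 and 6 use to obtain the extremal values and the stability theorem. Section 7 proves Theorems 5 and 6.

## 2 Related work

**Persistence measures.** These measures were introduced by Blumberg, Gal, Mandell and Pancia [BGMP14]. Gómez and Mémoli [GM24] describe the degree-$k$ diagrams of $2k+2$ points and compute $\mathbf U^{\mathrm{VR}}_{4,1}$ for the circle. In [BGM+26], the possible four-point diagrams in a Hamming cube are determined, and their frequencies are estimated by sampling. We are not aware of earlier work that maximizes these frequencies over all spaces.

**Extremal Betti numbers.** Kozlov [Koz97] showed that Turán graphs maximize the Betti numbers of clique complexes; see also Adamaszek [Ada14]. Beers and Botnan [BB25, Cor. 25] proved that a degree-one diagram of $n$ points has at most $(\lceil n/2\rceil-1)(\lfloor n/2\rfloor-1)$ points. This is sharp for one configuration. For $n=4,5,6$ it gives $1,2,4$, compared with the sharp averages $3/7,4/3,85/31$. The exact sequence in Lemma 4.3 is a filtered form of the vertex–link inequality used in [Ada14, BB25].

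**Inducibility.** At one fixed scale, our four-point question asks for the inducibility of the 4-cycle [PG75], which is $3/8$. Brown and Sidorenko [BS94] treat such problems by Zykov's symmetrization [Zyk49], the idea we extend here to all scales at once. For stability results obtained by symmetrizing a single graph, see [LPSS23].

Czabarka, Székely and Wagner [CSW17, Prop. 2] proved that the balanced four-leaf tree has inducibility $3/7$ among rooted binary trees. This amounts to the four-point problem restricted to inverted trees, and our optimization over trees follows their inductive approach. The new step is to show that arbitrary metric spaces do no better.

**Relative neighbourhood graphs.** Edges with empty lune form Toussaint's relative neighbourhood graph [Tou80]. Its connection with degree-one persistence, recalled in Lemma 3.2, appears in [KMRT23].

## 3 Preliminaries

Homology is reduced and has coefficients in a fixed field. Throughout, $k\ge1$.

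### 3.1 Weightings and persistence modules

For a persistence module $M=(M_1\to\dots\to M_s)$ of finite-dimensional spaces, the number of intervals is

$$
|M|=\sum_i\dim\operatorname{coker}(M_{i-1}\to M_i),\qquad M_0:=0.
$$

The $i$-th term counts the intervals born at index $i$.

**Lemma 3.1.** *Deleting indices does not increase $|M|$. If $M'\to M\to M''$ is exact, then $|M|\le|M'|+|M''|$.*

*Proof.* An interval restricts to an interval or to the empty set, which gives the first claim. Let $z$ act on $\bigoplus_iM_i$ by the structure maps, and by zero on $M_s$. Then $|M|=\dim\operatorname{coker}z=\dim\ker z$. The first expression does not increase under quotients. The second does not increase under passing to submodules, and is subadditive in short exact sequences. Finally, $M$ is an extension of a submodule of $M''$ by a quotient of $M'$. ∎

A *weighting* of a finite set $V$ is a function $w\colon\binom V2\to\mathbb R$. For $S\subset V$, let $K_t(S,w)$ be the clique complex with vertex set $S$ and the edges of weight at most $t$. Let $b_k(S,w)$ be the number of intervals of $t\mapsto H_k(K_t(S,w))$. It depends only on how the weights are ordered.

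If $w(ij)=d_X(x_i,x_j)$, then $b_k$ is the size of the degree-$k$ diagram of the tuple. Deleting repeated points does not change this diagram.

### 3.2 Lunes

The *lune* of an edge $xy$ is

$$
\Lambda_w(xy):=\{z\in V\setminus\{x,y\}: w(xz)<w(xy)\text{ and }w(yz)<w(xy)\}.
$$

**Lemma 3.2.** *If $w$ is injective and $|V|=n$, then $b_1(V,w)=\#\{e:\Lambda_w(e)=\emptyset\}-(n-1)$.*

*Proof.* Insert the edges in increasing order. If $z\in\Lambda_w(xy)$, then $x$ and $y$ are already connected. Any cycle through $xy$ can be rerouted through $z$ across a triangle, so no class is born. If the lune is empty, no triangle is inserted. The edge then either joins two components, which happens $n-1$ times, or creates exactly one class. ∎

To handle ties, let $x_1,x_2,\dots\sim\mu_X$ be independent, and give each pair $ij$ an independent uniform label $\xi_{ij}\in[0,1]$. Order the pairs lexicographically by $(d_X(x_i,x_j),\xi_{ij})$. The ranks in this order almost surely define an injective weighting $w_N$ of $\{1,\dots,N\}$. By Lemma 3.1, breaking ties does not decrease any $b_k$.

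Let $\lambda(x,y,s)$ be the probability that $12$ is the largest edge of the triangle $123$, given $(x_1,x_2,\xi_{12})=(x,y,s)$. Put $\lambda_{ij}:=\lambda(x_i,x_j,\xi_{ij})$. Given $(x_1,x_2,\xi_{12})$, the size of $\Lambda_{w_N}(12)$ has law $\operatorname{Bin}(N-2,\lambda_{12})$. Lemma 3.2 therefore gives

$$
m_{n,1}(X)\le\binom n2\,\mathbb E\bigl[(1-\lambda_{12})^{n-2}\bigr]-(n-1).\tag{2}
$$

## 4 Inverted trees and symmetrization

In this section $|V|=N$. For a convex function $\phi\colon[0,1]\to\mathbb R$, set

$$
B_{n,k}(w):=\sum_{S\subset V,\ |S|=n}b_k(S,w),\qquad G_\phi(w):=\sum_{e\in\binom V2}\phi\Bigl(1-\frac{|\Lambda_w(e)|}{N}\Bigr).
$$

We show that both quantities are maximized by weightings of the following kind.

**Definition 4.1.** Let $\mathcal P_1=\{V\},\mathcal P_2,\dots,\mathcal P_N$ be partitions of $V$, each obtained from the previous one by splitting one class in two. Let $t_2<\dots<t_N$. The associated *inverted tree* is the weighting with $w(xy)=t_j$, where $\mathcal P_j$ is the first partition separating $x$ from $y$.

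Only the order of the $t_j$ matters to us. Choosing them in $[1,2]$ makes $w$ a metric.

**Lemma 4.2.** *Let $w$ be an inverted tree.*

1. *Let $|S|\ge k+1$. Take a partition $\mathcal P_j$ in which exactly $k+1$ classes meet $S$, and let $n_1,\dots,n_{k+1}$ be the sizes of these intersections. Then $b_k(S,w)=\prod_i(n_i-1)$.*
2. *If $x$ and $y$ are separated when the class $C$ is split, then $\Lambda_w(xy)=V\setminus C$.*

*Proof.* The complex $K_{t_j}(S,w)$ is the join of the nonempty intersections of $S$ with the classes of $\mathcal P_j$, viewed as discrete sets. A join of $r$ discrete sets of sizes $n_i$ has homology only in degree $r-1$, of dimension $\prod_i(n_i-1)$. Each time the complex changes, $r$ increases by one. This proves the first claim.

For the second, a point outside $C$ was separated from both $x$ and $y$ earlier. A third point of $C$ is separated from one of them later. ∎

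For $C\subset V$ and $v\in C$, define a weighting $w^v$ by $w^v(cy):=w(vy)$ for $c\in C$ and $y\notin C$, leaving all other weights unchanged. Seen from outside, every point of $C$ now looks like $v$.

**Lemma 4.3.** *Suppose that all edges inside $C$ have weight at least $\tau$, and all edges between $C$ and $V\setminus C$ have weight less than $\tau$. If $v$ is uniform in $C$, then*

$$
B_{n,k}(w)\le\mathbb E\,B_{n,k}(w^v)\qquad\text{and}\qquad G_\phi(w)\le\mathbb E\,G_\phi(w^v).
$$

*Proof.* Choose $\tau'<\tau$ larger than every weight below $\tau$. For $t\ge\tau'$ we have $K_t(S,w)=K_t(S,w^v)$. Both weightings therefore have the same number of intervals born after $\tau'$. It remains to compare the numbers $b'(S,\cdot)$ of degree-$k$ intervals of the filtrations restricted to $t\le\tau'$. In this range, no simplex contains two points of $C$.

Sets disjoint from $C$ are unaffected. Fix $Y\subset V\setminus C$ with $1\le j:=n-|Y|\le|C|$. For $u\in C$, put

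$$
\operatorname{Lk}_t(u):=K_t(\{y\in Y:w(uy)\le t\},w).
$$

Let $f(u):=b'(Y\cup\{u\},w)$, and let $g(u)$ be the number of intervals of $H_{k-1}(\operatorname{Lk}_t(u))$ for $t\le\tau'$.

Take $J\subset C$ with $|J|=j$, and $u_0\in J$. The complex on $Y\cup J$ is obtained from the complex on $Y\cup\{u_0\}$ by attaching a cone over $\operatorname{Lk}_t(u)$ for each $u\in J\setminus\{u_0\}$. The sequence of this pair gives an exact sequence, natural in $t$,

$$
H_k\bigl(K_t(Y\cup\{u_0\},w)\bigr)\to H_k\bigl(K_t(Y\cup J,w)\bigr)\to\bigoplus_{u\in J\setminus\{u_0\}}H_{k-1}(\operatorname{Lk}_t(u)).
$$

Apply Lemma 3.1 and average over $u_0\in J$ to get

$$
b'(Y\cup J,w)\le\frac1j\sum_{u\in J}\bigl(f(u)+(j-1)g(u)\bigr).\tag{3}
$$

For $w^v$, all the links equal $\operatorname{Lk}_t(v)$. Collapsing $J$ to $u_0$ is then a simplicial retraction compatible with $t$. The corresponding sequence is a split short exact sequence of persistence modules, so

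$$
b'(Y\cup J,w^v)=f(v)+(j-1)g(v).\tag{4}
$$

The average of the right side of (3) over $J$ equals the average of (4) over $v$. Summing over $Y$ proves the first inequality.

For $G_\phi$, consider three types of edges.

- An edge inside $C$ has the same lune for $w$ and $w^v$.
- For $c\in C$ and $y\notin C$, the lune of $cy$ contains no point of $C$, and $\Lambda_{w^v}(cy)=\Lambda_w(vy)$. The total contribution of these edges is preserved in expectation.
- An edge $e$ disjoint from $C$ has $|\Lambda_{w^v}(e)|=|\Lambda_w(e)\setminus C|+|C|\,\mathbf 1_{v\in\Lambda_w(e)}$. This has mean $|\Lambda_w(e)|$, and Jensen's inequality applies. ∎

**Theorem 4.4.** *For every injective weighting $w$ of $V$ there is a random inverted tree $T$ on $V$ such that, for all $n$, $k$ and convex $\phi$,*

$$
B_{n,k}(w)\le\mathbb E\,B_{n,k}(T)\qquad\text{and}\qquad G_\phi(w)\le\mathbb E\,G_\phi(T).
$$

*Proof.* We maintain a weighting and a partition of $V$ with two properties.

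- The weight of an edge between two classes depends only on those classes, and different pairs of classes have different weights.
- Every edge inside a class is heavier than every edge between classes.

Start with $w$ and the partition into singletons. At each step, take the two classes joined by the largest weight $\tau$ and merge them into one class $C$. The hypothesis of Lemma 4.3 holds. Replace the current weighting $w$ by $w^v$, with $v$ uniform in $C$. The new class inherits the outside weights of one of its two parts, so both properties persist.

Weights inside a class never change again, and the successive values of $\tau$ strictly decrease. After $N-1$ steps, the merges read backwards exhibit the weighting as an inverted tree. By Lemma 4.3, no step decreases either expectation. ∎

## 5 Extremal persistence measures

### 5.1 Degree one

Theorem 4.4 reduces bounds on the law of $\lambda_{12}$ to inequalities in two real variables.

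**Proposition 5.1.** *Let $\phi\colon[0,1]\to\mathbb R$ be continuous and convex. Suppose that $\Phi\colon[0,1]\to[0,\infty)$ satisfies*

$$
2ab\,\phi(a+b)\le\Phi(a+b)-\Phi(a)-\Phi(b)\qquad(a,b>0,\ a+b\le1).
$$

*Then $\mathbb E\,\phi(1-\lambda_{12})\le\Phi(1)$ for every mm-space.*

*Proof.* In an inverted tree $T$, a split into parts of sizes $aN$ and $bN$ contributes $N^2ab\,\phi(a+b)$ to $G_\phi(T)$, by Lemma 4.2. Summing the hypothesis over all splits gives

$$
2N^{-2}G_\phi(T)\le\Phi(1)-N\Phi(1/N)\le\Phi(1).
$$

By Theorem 4.4, also $2N^{-2}G_\phi(w_N)\le\Phi(1)$. Taking expectations,

$$
\frac{N-1}{N}\,\mathbb E\,\phi\Bigl(1-\frac{|\Lambda_{w_N}(12)|}{N}\Bigr)\le\Phi(1).
$$

As $N\to\infty$, we have $|\Lambda_{w_N}(12)|/N\to\lambda_{12}$ in probability, and the claim follows. ∎

For $a+b=1$ and an integer $s\ge2$, geometric summation gives

$$
1-a^s-b^s=ab\,q_s(a),\qquad q_s(a):=\sum_{i=0}^{s-2}(a^i+b^i).\tag{5}
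$$

Every summand of $q_s$ is minimized at $a=\frac12$. Put $\gamma_n:=1/(2-2^{2-n})$, so that $q_n(\frac12)=2/\gamma_n$.

**Lemma 5.2.** *For $n\ge4$, $a,b>0$ and $c=a+b$,*

$$
\Delta(a,b):=\gamma_n(c^n-a^n-b^n)-2ab\,c^{n-2}\ \ge\ \tfrac14\,ab\,(a-b)^2c^{n-4}.
$$

*Proof.* By homogeneity assume $c=1$. Then $\Delta=\gamma_nab\,(q_n(a)-q_n(\frac12))$. The summand $i=2$ alone contributes $(a-b)^2/2$ to the difference, and $\gamma_n\ge\frac12$. ∎

Call a metric on $\{0,1\}^h$ *dyadic* if the distance between two distinct words is a strictly increasing function of the first position at which they differ. Any such function with values in $[1,2]$ defines one.

**Proposition 5.3.** *For $n\ge4$ we have $m^*_{n,1}=\binom n2\gamma_n-(n-1)$. Every dyadic metric on $\{0,1\}^h$, with the uniform measure, satisfies $m_{n,1}\ge m^*_{n,1}-n^42^{-h}$.*

*Proof.* By Lemma 5.2, Proposition 5.1 applies to $\phi(v)=v^{n-2}$ and $\Phi(v)=\gamma_nv^n$. Together with (2), this gives the upper bound.

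For the lower bound, draw $n$ independent uniform infinite binary words. At the first position where they do not all agree, they split into groups of sizes $n_1$ and $n_2$. Here $n_1$ has law $\operatorname{Bin}(n,\frac12)$ conditioned on $0<n_1<n$. Hence $Z:=(n_1-1)(n_2-1)=n_1n_2-(n-1)$ has mean

$$
\frac{n(n-1)/4}{1-2^{1-n}}-(n-1)=\binom n2\gamma_n-(n-1).
$$

With probability at least $1-n^22^{-h}$, the prefixes of length $h$ are distinct. In that case their Vietoris–Rips complex is first discrete, then the complete bipartite graph on the two groups, and afterwards a join of at least three discrete sets. So $b_1=Z$. Since $0\le Z\le n^2$, the remaining event costs at most $n^42^{-h}$. ∎

This proves the formula in Theorem 1.

### 5.2 Higher degrees

*Proof of Theorem 3.* For any mm-space, $\binom Nn m_{n,k}(X)\le\mathbb E\,B_{n,k}(w_N)$. By Theorem 4.4, some inverted tree $T_N$ on $N$ points has $B_{n,k}(T_N)\ge\binom Nn m_{n,k}(X)$. With the uniform measure,

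$$
m_{n,k}(T_N)\ge\frac{n!}{N^n}\binom Nn m_{n,k}(X).
$$

Letting $N\to\infty$ proves the first assertion.

For the second, put $r:=k+1$. Given a probability vector $\mathbf a\in\mathbb R^r$, let $Q(\mathbf a):=\mathbb E\prod_{i=1}^r(n_i-1)_+$, where $(n_i)$ is multinomial with parameters $n$ and $\mathbf a$. Let $Q^*$ be the value at the uniform vector.

We claim that $Q(\mathbf a)\le Q^*$. Condition on $n_3,\dots,n_r$, and write $s=n_1+n_2$, $a=a_1/(a_1+a_2)$ and $b=1-a$. The conditional mean of $(n_1-1)_+(n_2-1)_+$ is zero for $s\le1$. For $s\ge2$ it is, by (5),

$$
(s-1)(sab-1+a^s+b^s)=(s-1)\,ab\,(s-q_s(a)).
$$

Both $ab$ and $s-q_s(a)$ are nonnegative and largest at $a=\frac12$. Thus averaging two coordinates of $\mathbf a$ does not decrease $Q$. A maximizer with the smallest $\sum a_i^2$ must be uniform, which proves the claim.

The sum in Theorem 3 equals $\mathbb E\prod_i(n_i-1)$ at the uniform vector. It differs from $Q^*$ only on the event that some $n_i$ vanishes, hence by $O(n^r(1-1/r)^n)$. In particular $Q^*\sim(n/r)^r$, and it suffices to compare $m^*_{n,k}$ with $Q^*$.

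Take $r$ groups of $M$ points, with distance $2$ within groups and $1$ between groups. Letting $M\to\infty$ gives $m^*_{n,k}\ge Q^*$.

Conversely, draw $n$ independent uniform points from an inverted tree $T$. Put $\eta:=r^{-r}/4$ and $\ell:=\lceil3\eta n\rceil$. Call a class *heavy* if its mass is at least $\eta$, and *light* otherwise. The maximal light classes are disjoint. So the probability that some light class receives at least $\ell$ draws is at most

$$
\binom n\ell\eta^{\ell-1}\le\eta^{-1}(e/3)^\ell.
$$

A split increases the number of heavy classes by at most one. If this number ever reaches $r$, let $\mathcal P_{j_0}$ be the first partition where it does, with heavy classes $A_1,\dots,A_r$ and union $A$. Otherwise put $j_0=\infty$ and $A=\emptyset$.

Call the sample *good* if every light class receives fewer than $\ell$ draws and, when $j_0<\infty$, every $A_i$ receives a draw. This fails with exponentially small probability, uniformly in $T$. We apply Lemma 4.2 to a good sample in two cases.

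- If the sample lies in $A$, then $b_k\le\prod_i(n_i-1)_+$, where $n_i$ counts the draws in $A_i$. Conditionally on all draws lying in $A$, this product has mean at most $Q^*$.
- Otherwise, any partition in which exactly $r$ classes meet the sample comes before $\mathcal P_{j_0}$. One of those classes is then light, so $b_k\le3\eta n^r\le Q^*$ for large $n$. If there is no such partition, $b_k=0$.

Since $b_k\le n^r$ on every sample, $m_{n,k}(T)\le Q^*+O(e^{-cn})$, uniformly in $T$. ∎

## 6 Structure of nearly extremal spaces

Fix $n\ge4$ and an mm-space with deficit $\delta:=m^*_{n,1}-m_{n,1}(X)$. By (2),

$$
\gamma_n-\mathbb E\bigl[(1-\lambda_{12})^{n-2}\bigr]\le\delta.\tag{6}
$$

The slack in Lemma 5.2 lets us perturb the functions in Proposition 5.1. This shows that about half of all pairs have almost empty lunes.

**Lemma 6.1.** *Let $g$ be a polynomial and $\psi(v):=(2v-1)_+^2\,g(v)$. Then*

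$$
\mathbb E\,\psi(1-\lambda_{12})=\tfrac12\psi(1)+O(\delta),
$$

*with a constant depending only on $n$ and $g$.*

*Proof.* Put $\Psi(v):=v^2\psi(v)/2$. For $a\ge b>0$ with $c=a+b\le1$, set

$$
E(a,b):=2ab\,\psi(c)-\Psi(c)+\Psi(a)+\Psi(b).
$$

We claim that $E=O(\Delta)$. If $c\le\frac12$ then $E=0$, so assume $c>\frac12$.

Since $\Psi(b)=0$ and $\Psi$ is Lipschitz, $E=O(b)$. We can also write $E=\Psi(a)-\frac12(a-b)^2\psi(c)$. As $(2a-1)_+\le a-b$, this gives $E=O((a-b)^2)$. Because $(a-b)+2b>\frac12$, at least one of $b$ and $(a-b)^2$ is at least $\frac1{16}$. Hence $E=O(b(a-b)^2)$. On the other hand $a\ge\frac14$, so Lemma 5.2 gives $\Delta\ge2^{-n}b(a-b)^2$. The claim follows.

Now choose $\varepsilon=\varepsilon(n,g)>0$ so small that, for both signs,

- $\phi(v):=v^{n-2}\pm\varepsilon\psi(v)$ is convex,
- $\Phi(v):=\gamma_nv^n\pm\varepsilon\Psi(v)$ is nonnegative, and
- $\varepsilon|E|\le\Delta$.

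The first two conditions can be met because $\psi$ is $C^1$, vanishes on $[0,\frac12]$, and is a polynomial on $[\frac12,1]$. The third gives the hypothesis of Proposition 5.1. That proposition and (6) yield $\pm\varepsilon\bigl(\mathbb E\,\psi(1-\lambda_{12})-\frac12\psi(1)\bigr)\le\delta$. ∎

The pairs with small lunes thus form a graph of density about $\frac12$ with few triangles. We cut it along the neighbourhood of a vertex, a classical device [EFPS88].

*Proof of Theorem 4.* All implied constants depend only on $n$. We may assume that $\delta$ is small, since otherwise $\alpha=\beta=\mu_X$ and $p=\frac12$ work with a large $C_n$.

Put $\omega_{ij}:=(1-2\lambda_{ij})_+^2\in[0,1]$. Lemma 6.1 with $g(v)=1$ and $g(v)=1-v$ gives

$$
\mathbb E\,\omega_{12}=\tfrac12+O(\delta),\qquad\mathbb E[\omega_{12}\lambda_{12}]=O(\delta).\tag{7}
$$

One edge of the triangle $123$ is the largest, so by symmetry

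$$
\mathbb E[\omega_{12}\omega_{13}\omega_{23}]\le3\,\mathbb E[\omega_{12}\lambda_{12}]=O(\delta).
$$

Let $\bar\omega(x_i,x_j)$ be the average of $\omega_{ij}$ over its label. The labels are independent, so Cauchy–Schwarz gives

$$
\mathbb E\bigl[\bar\omega(x_3,x_1)\,(1-\bar\omega(x_3,x_2))\,\omega_{12}\bigr]\ge(\mathbb E\,\omega_{12})^2-\mathbb E[\omega_{12}\omega_{13}\omega_{23}]\ge\tfrac14-O(\delta).
$$

Fix a value of $x_3$ for which the conditional expectation is at least this large, and set $f:=\bar\omega(x_3,\cdot)$. Put $p:=\int f\,d\mu_X$ and $F:=f(x_1)(1-f(x_2))$. Then

$$
\tfrac14-O(\delta)\le\mathbb E[F\omega_{12}]\le\mathbb EF=p(1-p)\le\tfrac14.
$$

Hence $(p-\frac12)^2=O(\delta)$, so $p\in[\frac13,\frac23]$, and $\mathbb E[F(1-\omega_{12})]=O(\delta)$. With (7), we obtain

$$
\mathbb E[F\lambda_{12}]\le\mathbb E[F(1-\omega_{12})]+\mathbb E[\omega_{12}\lambda_{12}]=O(\delta).\tag{8}
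$$

Define $\alpha:=f\mu_X/p$ and $\beta:=(1-f)\mu_X/(1-p)$. A longest side of a triangle is the largest after tie-breaking with probability at least $\frac13$. So (8) shows that independent $x\sim\alpha$, $y\sim\beta$, $z\sim\mu_X$ satisfy

$$
\mathbb P\bigl(d_X(x,y)\ge\max\{d_X(x,z),d_X(y,z)\}\bigr)=O(\delta).
$$

Since $\alpha,\beta\le3\mu_X$, the same holds for $z\sim\alpha$ and for $z\sim\beta$.

If (1) fails, then one of the four triangles on $x,x',y,y'$ has a longest side joining $\{x,x'\}$ to $\{y,y'\}$. A union bound finishes the proof. ∎

**Corollary 6.2.** *No mm-space has $\delta=0$.*

*Proof.* Otherwise (1) holds almost surely. Suppose that $x_0\in\operatorname{supp}\alpha$ and $y_0\in\operatorname{supp}\beta$ are distinct. With positive probability, $x$ and $x'$ are so close to $x_0$, and $y$ so close to $y_0$, that (1) fails. Hence both supports are the same single point, and (1) fails again. ∎

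This completes the proofs of Theorem 1 and Corollary 2.

## 7 Applications in Hamming geometry

Map a word $x\in\Sigma^L$ to the vector $\iota(x):=2^{-1/2}(\mathbf 1_{x_i=a})_{i,a}$. The Hamming distance is then $d_H(x,y)=\|\iota(x)-\iota(y)\|^2$.

Given a population with deficit $\delta$, draw $x,x',y,y'$ as in Theorem 4. The vectors $\zeta:=\iota(x)-\iota(y)$ and $\zeta':=\iota(x')-\iota(y')$ are independent and identically distributed, and

$$
W:=2\langle\zeta,\zeta'\rangle=d_H(x,y')+d_H(x',y)-d_H(x,x')-d_H(y,y').
$$

This is an integer, and it is negative when (1) holds. Therefore

$$
\mathbb P(W>-1)\le C_n\delta.\tag{9}
$$

### 7.1 Arbitrary populations

We use a consequence of Turán's theorem, obtained by applying it to a large independent sample. If a symmetric, irreflexive, measurable relation has no clique of more than $s$ points, then two independent points with the same law are unrelated with probability at least $1/s$.

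*Proof of Theorem 5.* *Upper bound.* Since $\alpha,\beta\le3\mu$, we have $\mathbb E\|\zeta\|^2\le9\bar d$. So $\|\zeta\|^2\le R:=18\bar d$ with probability at least $\frac12$.

Suppose that $s$ vectors have squared norms at most $R$ and pairwise inner products at most $-\frac12$. The squared norm of their sum is at most $sR-s(s-1)/2$, so $s\le2R+1$. Conditioning both $\zeta$ and $\zeta'$ on the norm bound gives

$$
\mathbb P(W>-1)\ge\frac1{4(2R+1)}.
$$

With (9), this proves the first assertion.

*Construction.* Let $M_0=1$, and let $M_{j+1}$ be the least order of a Hadamard matrix exceeding $2M_j$. Then $M_j\ge2^j$.

Paley [Pal33] constructed a Hadamard matrix of order $q+1$ for every prime $q\equiv3\pmod 4$. By the prime number theorem for progressions with its classical error term [Dav00, Ch. 20], such a prime lies between $t$ and $t(1+O(\log^{-2}t))$. Hence $M_{j+1}\le2M_j(1+O((j+1)^{-2}))$, and so $M_j=O(2^j)$.

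Assign distinct rows $R_j(s_1,\dots,s_j)$ of a Hadamard matrix of order $M_j$ to the $2^j$ binary prefixes. Encode $s\in\{0,1\}^h$ by concatenating the blocks

$$
(-1)^{s_{j+1}}R_j(s_1,\dots,s_j),\qquad j=0,\dots,h-1.
$$

This is a word over $\{\pm1\}$ of length $O(2^h)$.

Suppose that $s$ and $s'$ first differ at position $i+1$. Their blocks agree for $j<i$, are opposite for $j=i$, and are orthogonal for $j>i$. Their Hamming distance is therefore

$$
D_i=M_i+\tfrac12\sum_{i<j<h}M_j.
$$

Since $D_{i+1}-D_i=\frac12M_{i+1}-M_i>0$, the induced metric is dyadic. Take the largest $h$ for which the length is at most $L$, and pad with constant sites. Then $2^{-h}=O(1/L)$, and Proposition 5.3 proves the second assertion. As $\bar d\le L$, the two bounds have the same order.

*Euclidean space.* The same words, viewed in $\mathbb R^L$, give the lower bound. For the upper bound, take $\zeta=x-y$ and $\zeta'=x'-y'$. Squaring the distances in (1) gives $\langle\zeta,\zeta'\rangle<0$. At most $L+1$ vectors in $\mathbb R^L$ have pairwise negative inner products, so $C_n\delta\ge1/(L+1)$. ∎

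### 7.2 Independent sites

We use two published results.

- **Bentkus [Ben05].** Let $Y_i$ be independent centred vectors in $\mathbb R^d$ whose sum has invertible covariance $\Omega$. The probability that the sum lies in a given convex set differs from the corresponding $\mathcal N(0,\Omega)$-probability by $O\bigl(d^{1/4}\sum_i\mathbb E\|\Omega^{-1/2}Y_i\|^3\bigr)$.
- **Prékopa [Pré73].** The Gaussian measure of a translate of a convex set is a log-concave function of the translation.

*Proof of Theorem 6.* Let $D\in\mathbb R^6$ list the distances among four independent sequences. Then $m_{4,1}=3\,\mathbb P(D\in\Gamma)$, where

$$
\Gamma:=\bigl\{D:\min\{D_{12},D_{34}\}>\max\{D_{13},D_{14},D_{23},D_{24}\}\bigr\}.
$$

The set $\Gamma$ is convex and invariant under adding a constant to all coordinates, so we may centre $D$.

Put $\kappa:=\sum_i(c_3(\rho_i)-c_2(\rho_i)^2)$. Both $\kappa$ and $\sigma$ are nonnegative, since $c_2^2\le c_3\le c_2^{3/2}$. Summing over sites, each distance has variance $\sigma+2\kappa$. Two distances sharing a sequence have covariance $\kappa$, and two disjoint ones are independent. Thus $D$ has the same covariance $\Omega$ as

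$$
G_{uv}:=\sqrt\sigma\,z_{uv}+\sqrt\kappa\,(a_u+a_v),\qquad1\le u<v\le4,
$$

where all $z_{uv}$ and $a_u$ are independent standard normal variables.

Assume $\sigma>0$. Since $\Omega\succeq\sigma I$, the centred contribution $Y_i$ of site $i$ satisfies $\|\Omega^{-1/2}Y_i\|\le\sqrt{6/\sigma}$. Also $\sum_i\mathbb E\|\Omega^{-1/2}Y_i\|^2=6$. Bentkus's theorem gives

$$
\mathbb P(D\in\Gamma)=\mathbb P(G\in\Gamma)+O(\sigma^{-1/2}).
$$

By Prékopa's theorem, $\mathbb P(G\in\Gamma\mid a)$ is log-concave in $a\in\mathbb R^4$. It is invariant under the permutations preserving the pairing $\{12,34\}$, which act transitively on the four indices. Averaging $a$ over this group shows that it is at most its value at a constant vector, which is $\mathbb P(z\in\Gamma)=1/\binom62=1/15$. Hence

$$
m_{4,1}\le\tfrac15+O(\sigma^{-1/2}).\tag{10}
$$

For the uniform measure, $\kappa=0$ and $\sigma=L(|\Sigma|-1)/|\Sigma|^2$, so $m_{4,1}\to\frac15$.

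It remains to prove a uniform gap below $3/7$, now allowing $\sigma=0$. We have $\mathbb EW=2\|\mathbb E\zeta\|^2\ge0$. Since $\alpha,\beta\le3\mu$,

$$
\mathbb EW^2\le81\,\mathbb E(D_{14}+D_{23}-D_{12}-D_{34})^2=324\,\sigma.
$$

With $\theta:=\mathbb P(W>-1)$, Cauchy–Schwarz gives $0\le\mathbb EW\le-(1-\theta)+18\sqrt{\sigma\theta}$. So either $\theta\ge\frac12$ or $\sigma\theta\ge36^{-2}$. By (9),

$$
m_{4,1}\le\frac37-\frac{c'}{1+\sigma}
$$

for an absolute constant $c'>0$. This gives a uniform gap for bounded $\sigma$, and (10) gives one for large $\sigma$. ∎

**Remark 7.1.** We do not know whether $m_{4,1}\le1/5$ holds for every product population without an error term.
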